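# The Limiting Feasible Set and Exact Regret of Bayesian Optimization with Optimality-based Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Necessary optimality-constrained Bayesian optimization (NOBO) searches only among points that could satisfy the Karush-Kuhn-Tucker (KKT) conditions under the current confidence bounds. The volume of this set has been proposed as a measure of progress. This paper asks what the set converges to, and shows that the answer is generally not the KKT set. For squared exponential and Matérn kernels, outside a vanishing fraction of iterations, it converges in volume (up to ties) to the region where the gradient norm is smaller than the optimality gap. This region can fill almost the whole domain while avoiding a neighborhood of the maximizer. We also find the limiting density of the queries. For Matérn kernels and nondegenerate maximizers, this gives the cumulative regret with its leading constant: it has order $T^{d/(2\nu)}$, polynomially below the existing guarantee.**

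## I. Introduction

Gradient measurements can accelerate Bayesian optimization (BO) through the surrogate model or through the choice of queries [1], [2], [3]. The NOBO method of Makrygiorgos, Paulson, and Mesbah [4] fits a separate Gaussian process (GP) to each partial derivative. It then runs GP-UCB [5] on a relaxed KKT set $\mathcal F_t^u$. That work proves that $\mathcal F_t^u$ contains every KKT point with high probability and that the GP-UCB regret bound is retained. It also proposes the size of $\mathcal F_t^u$ as a progress indicator and reports that it decreases over 50 episodes. To our knowledge, the long-run behavior of this set has not been studied.

Existing analyses do not determine it. Information gain bounds [5], [6] limit the uncertainty at queried points from above, and minimax lower bounds [7] concern worst-case objectives. Here we need the uncertainty at unqueried points, for a fixed objective, with its exact constant. The closest results show that UCB asymptotically equalizes the indices of finitely many independent arms [8], [9]. In experimental design, greedy variance reduction is known to approach a D-optimal design in a fixed finite-dimensional model [10], and exactly optimal polynomial designs approach an equilibrium measure as the degree grows [11]. In NOBO, the effective dimension grows, queries affect one another, and almost all of them accumulate at the maximizers.

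We show that the confidence width for the objective nevertheless has an explicit limit,
$$\tau(x)=\max\{f^\star-f(x),\ \|\nabla f(x)\|_\infty/\kappa\},$$
where $\kappa$ is the ratio of the gradient and objective confidence multipliers ($\kappa=1$ in the theory of [4]). NOBO learns just enough about a point to reject it by the easier of two tests. Wherever the objective test is easier, the point remains feasible. Thus, the limit of $\mathcal F_t^u$ is
$$\mathcal S=\{x\in X:\ \|\nabla f(x)\|_\infty<\kappa\,(f^\star-f(x))\}.$$
The same analysis gives the density of the queries and, for Matérn kernels, the exact asymptotic regret. Finally, if the derivatives have a rougher Matérn kernel than the objective, the feasible fraction of the domain tends to one.

## II. Problem Statement

### A. Objective and regularity assumptions

We maximize $f$ over $X=[-1,1]^d$, described by its $2d$ affine constraints $c(x)\le0$. A query at $x_t$ returns $(g_0,\dots,g_d)=(f,\nabla f)$ at $x_t$. Each component has additive noise that is $R$-sub-Gaussian given the history, with $R>0$. We write $|A|$ for volume. The positive constants $c,C$ may change between lines and depend on the fixed problem data.

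*Assumption 1:* The set $X^\star$ of maximizers is finite, and $\|g_i\|_k\le B_i$ in the reproducing kernel Hilbert space $H_k$ for $i=0,\dots,d$. The kernel has $k(x,x)=1$ and is either squared exponential (SE), $k(x,x')=e^{-|x-x'|^2/(2\ell^2)}$, or Matérn with $\nu>d/2$.

In the Matérn case, $k(x,x')=(2\pi)^{-d}\int\hat k(\omega)e^{\mathrm i\omega\cdot(x-x')}d\omega$ with $\hat k(\omega)=s_0(s_1+|\omega|^2)^{-\nu-d/2}$ and $s_0,s_1>0$.

### B. Gaussian process models and NOBO

All GPs use the kernel $k$ and a noise parameter $\eta\ge1$. They have posterior means $\mu_{i,t}$ and share a posterior covariance $k_t$ and variance $\sigma_t^2$. Let $I_t=\frac12\ln\det(I+K_t/\eta)$, where $K_t$ is the kernel matrix of the first $t$ queries. Let $\gamma_t$ be the maximum of this quantity over all $t$-point designs. Set
$$b_{i,t}=B_i+R\sqrt{2\big(\gamma_{t-1}+1+\ln((d+1)/\delta)\big)}.$$
We take $\beta_{0,t}^{1/2}=c_0b_{0,t}$ and $\beta_{i,t}^{1/2}=c_1b_{i,t}$ for $i\ge1$, with constants $c_0,c_1\ge1$, and put $\kappa=c_1/c_0$. The choice analyzed in [4] is $c_0=c_1=1$.

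*Definition 1 (NOBO, [4]):* The set $\mathcal F_t^u$ consists of those $x\in X$ for which some $\lambda\ge0$ with $\lambda^\top c(x)=0$ satisfies
$$|\mu_{i,t-1}(x)-[\nabla c(x)\lambda]_i|\le\beta_{i,t}^{1/2}\sigma_{t-1}(x),\qquad i=1,\dots,d.$$
The query $x_t$ is any maximizer over $\mathcal F_t^u$ of $u_t=\mu_{0,t-1}+w_t$, where $w_t=\beta_t^{1/2}\sigma_{t-1}$ and $\beta_t=\beta_{0,t}$.

*Lemma 1 (Theorem 1, [12], with a union bound):* On an event $\mathcal E$ of probability at least $1-\delta$, for all $i,t,x$,
$$|\mu_{i,t}(x)-g_i(x)|\le\Big(B_i+R\sqrt{2\big(I_t+\ln((d+1)/\delta)\big)/\eta}\Big)\sigma_t(x).\tag{1}$$

All statements about NOBO below hold on $\mathcal E$.

### C. Performance metrics

We study $\varphi_t=|\mathcal F_t^u|/|X|$ and $R_T=\sum_{t\le T}\Delta(x_t)$, where $\Delta=f^\star-f$. We also use
$$g=\|\nabla f\|_\infty/\kappa,\qquad\tau=\max\{\Delta,g\},\qquad\Omega=\operatorname{int}X\setminus X^\star,$$
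together with $\mathcal S=\{g<\Delta\}$ and $\mathcal S^+=\{g\le\Delta\}$.

## III. Confidence Widths of NOBO

### A. Estimates for arbitrary designs

Discarding observations increases posterior variances. The chain rule for determinants therefore gives, for any finite set $\mathcal J$ of times $s\ge t_0$,
$$c\sum_{s\in\mathcal J}\sigma_{s-1}^2(x_s)\le\sum_{s\in\mathcal J}\ln\Big(1+\frac{\sigma^2_{s-1}(x_s)}\eta\Big)\le\ln\det\Big(I+\frac{[k_{t_0-1}(x_s,x_{s'})]_{s,s'\in\mathcal J}}\eta\Big).\tag{2}$$
We will use that $M\mapsto\ln\det(I+M)$ is monotone and subadditive on positive semidefinite matrices. Also, $\gamma_t/t$ is nonincreasing, by Szász's inequality for principal minors.

For a design $(x_s)$ with posterior variance $\sigma^2$, let
$$Q(h)=\|h\|_k^2+\eta^{-1}\sum_s|h(x_s)|^2,$$
where $h$ may be complex. Our lower bounds on the variance rest on the next lemma.

*Lemma 2:* Let $(e_j)$ be a finite orthonormal family in $L^2(\Pi)$, for a probability measure $\Pi$ on $X$. Let $\theta,\chi$ be bounded real functions with $\chi e_j\in H_k$. For all real $a_j$,
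$$\int\theta^2\sigma^2d\Pi\ge\sum_j\Big(2a_j\int\theta\chi|e_j|^2d\Pi-a_j^2Q(\chi e_j)\Big).$$

*Proof:* The posterior covariance is the reproducing kernel for the squared norm $Q$, so $|h(x)|^2\le\sigma^2(x)Q(h)$. Hence $\theta(x)^2\sigma^2(x)\ge2\theta(x)\operatorname{Re}h(x)-Q(h)$. Take $h=\sum_ja_j\overline{e_j(x)}\,\chi e_j$ and integrate in $x$. Orthonormality removes the cross terms. ■

For a Matérn kernel, define
$$q=\frac d{2\nu+d},\qquad p=\frac1{1-q}=1+\frac d{2\nu},\qquad v_0=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{|\omega|^{2\nu+d}/s_0+1/\eta},$$
and put $U_A(n)=v_0(n/|A|)^{q-1}$. The following estimates are of the type introduced by Widom [13], and bounds on small cubes were also used in [14]. We give proofs because we need exact constants uniformly over designs.

*Lemma 3:* Let $k$ be Matérn with any $\nu>0$, and fix a cube $A\subseteq X$. The following hold uniformly over designs, with $o(1)$ referring to $n\to\infty$.

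(a) If at most $n$ design points lie in $A$, then $|A|^{-1}\int_A\sigma^2\ge(1-o(1))U_A(n)$, however many lie elsewhere.

(b) The kernel matrix $K$ of $n$ points in $A$ satisfies $\ln\det(I+K/\eta)\le(1+o(1))\,nU_A(n)/(q\eta)$.

(c) For $n$ points in any cube of side $r\le2$, $\ln\det(I+K/\eta)\le C\ln(1+n)+C(nr^{2\nu})^q$.

(d) $\gamma_n\sim nU_X(n)/(2q\eta)$.

*Proof:* Rescaling $\omega$ gives, as $\rho\to\infty$,
$$\frac1{(2\pi)^d}\int\frac{d\omega}{1/\hat k+\rho/\eta}\sim v_0\rho^{q-1},\qquad\frac1{(2\pi)^d}\int\ln\Big(1+\frac{\rho\hat k}\eta\Big)d\omega\sim\frac{v_0\rho^q}{q\eta}.\tag{3}$$
The second relation follows from the first by integrating in $\rho$. The same rescaling turns sums over a fixed lattice into Riemann sums for these integrals.

(a) Let $\Pi$ be uniform on $A$, and let $e_\omega(x)=e^{\mathrm i\omega\cdot x}$ be its Fourier basis. The frequencies form a lattice of density $|A|/(2\pi)^d$. Choose $\chi\in C_c^\infty(\operatorname{int}A)$ with $0\le\chi\le1$ and $\int\chi\,d\Pi\ge1-\epsilon$. By dominated convergence, as $|\omega|\to\infty$,
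$$\|\chi e_\omega\|_k^2\le\frac1{(2\pi)^d}\int\frac{|\hat\chi(\xi)|^2}{\hat k(\omega+\xi)}d\xi\sim\frac{\|\chi\|_{L^2}^2}{\hat k(\omega)}.$$
Thus $Q(\chi e_\omega)\le(1+\epsilon)|A|/\hat k(\omega)+n/\eta$ outside a fixed finite set of frequencies. Lemma 2, with $\theta=1$ and optimal coefficients, gives $\int\sigma^2d\Pi\ge(1-\epsilon)^2\sum_\omega Q(\chi e_\omega)^{-1}$. Apply (3) with $\rho=n/|A|$ and let $\epsilon\to0$.

(b) Periodize $k$ with a slightly larger cube $A^+$ as the period cell. The periodized kernel has Fourier coefficients $\hat k(\omega)/|A^+|$. Its difference from $k$ is smooth near the closure of $A-A$, because $k$ is smooth off the origin with exponentially decaying derivatives. Extend this difference to a smooth even function with a larger period. Its Fourier coefficients decay faster than any power.

Replacing the latter coefficients by their absolute values gives $K\preceq\sum_ja_jz_jz_j^*$. Here $a_j\ge0$ runs over both families of coefficients, and each $z_j$ is a vector of $n$ complex exponentials. By subadditivity,
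$$\ln\det(I+K/\eta)\le\sum_j\ln(1+na_j/\eta).$$
The first family contributes $(1+o(1))v_0|A^+|^{1-q}n^q/(q\eta)$ by (3), and the second contributes $o(n^q)$. Let $A^+$ shrink to $A$.

(c) Split the cube into $l^d$ cells of side $h=r/l$. Tensor Lagrange interpolation of degree $\lceil\nu\rceil$ in a cell reproduces $e^{\mathrm i\omega\cdot x}$ with error at most $C\min\{1,(h|\omega|)^{\lceil\nu\rceil+1}\}$. Integrating its square against $\hat k$ shows that all the functions $k(x,\cdot)$ lie within $Ch^\nu$ of one subspace of dimension $Cl^d$. The eigenvalues of $K$ beyond that index therefore sum to at most $Cnh^{2\nu}$. Varying $l$ gives $\lambda_j(K)\le Cnr^{2\nu}j^{-1/q}$ beyond a fixed index. Now sum $\ln(1+\lambda_j/\eta)$, using $\lambda_j\le n$ for the initial terms.

(d) The upper bound is (b). For the lower bound, always query a point of maximal variance, and use (a) and the chain rule. ■

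For the SE kernel, let $\Pi$ be the arcsine measure, with density $\prod_i\big(\pi\sqrt{1-x_i^2}\big)^{-1}$. Let $e_\alpha$ be its orthonormal tensor Chebyshev polynomials, and put
$$G(x)=e^{-|x|^2/(2\ell^2)},\qquad D_m=\binom{m+d}d,\qquad E_m=\frac1{D_m}\sum_{|\alpha|\le m}e_\alpha^2.$$

*Lemma 4:* For the SE kernel and $m\ge1$, the following hold.

(a) If $K$ is the kernel matrix of $n$ points and $0\preceq M\preceq K$, then
$$\ln\det(I+M/\eta)\le D_m\ln\Big(1+\frac{\operatorname{tr}M}{\eta D_m}\Big)+nC^mm^{-m}.$$

(b) Every polynomial $P$ of degree at most $m$ satisfies $\|GP\|_k^2\le C^mm^m\sup_X|P|^2$.

(c) $E_m\le2^d$, and $E_m\to1$ locally uniformly in $\operatorname{int}X$.

(d) For large $t$, $c(\ln t)^{d+1}/(\ln\ln t)^d\le\gamma_t\le C(\ln t)^{d+1}$.

*Proof:* The functions $G(x)x^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $H_k$. Those with $|\alpha|>m$ contribute at most $C^mm^{-m}$ to $k(x,x)$. Hence the eigenvalues of $M$ after the first $D_m$ sum to at most $nC^mm^{-m}$. Jensen's inequality for the first $D_m$ gives (a). The monomial coefficients of $P$ are at most $C^m\sup_X|P|$, by Chebyshev expansion, and $\alpha!\le m^m$. This gives (b).

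If all $\alpha_i\ge1$, then $e_\alpha^2=\prod_i(1+\cos(2\alpha_i\arccos x_i))$. On interior compact sets, each nonconstant term of the expanded product sums to $O(m^{d-1})$, by summing a geometric series in one index. Only $O(m^{d-1})$ multi-indices have a zero entry. Together with $e_\alpha^2\le2^d$, this gives (c).

For the upper bound in (d), use (a) with $m=\lceil\ln t\rceil$. For the lower bound, consider $s$ design points and take $m=\lfloor\ln s/(2\ln\ln s)\rfloor$. By (b), $Q(Ge_\alpha)\le Cs$ for $|\alpha|\le m$. Lemma 2 with $\chi=G$ and $\theta=1/G$ yields $\max_X\sigma^2\ge cD_m/s$. Sum this along the maximal-variance design. ■

### B. Two inequalities enforced by NOBO

We next show that the errors of the posterior means are negligible relative to the widths. This step borrows from Iwazaki [15] the idea that concentration of the queries makes $I_t$ much smaller than $\gamma_t$.

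*Lemma 5:* Under Assumption 1, $\sum_{s\le t}w_s(x_s)^2=o(t)$. There is a sequence $\varepsilon_t\to0$ such that, for $x\in\operatorname{int}X$,
$$g(x)\le(1-\varepsilon_t)w_t(x)\ \Longrightarrow\ x\in\mathcal F_t^u,\tag{4a}$$
$$x\in\mathcal F_t^u\ \Longrightarrow\ (1-\varepsilon_t)w_t(x)\le\Delta(x)+2w_t(x_t).\tag{4b}$$
Moreover,
$$\tau(x_t)\le(1+\varepsilon_t)w_t(x_t)\quad\text{whenever }x_t\in\operatorname{int}X,\tag{5a}$$
$$w_t\le\tau+o(1)\quad\text{uniformly on }X.\tag{5b}$$

*Proof:* By (1), the confidence intervals contain the true functions. Every maximizer is a KKT point and is therefore feasible. It follows that $u_t(x_t)\ge f^\star$ and
$$\Delta(x_t)\le2w_t(x_t).\tag{6}$$
We have $\beta_t\sim2c_0^2R^2\gamma_t$. Thus (2) gives $\sum_{s\le t}w_s(x_s)^2\le C\beta_t\gamma_t=o(t)$, where the Matérn case uses $q<1/2$.

We claim that $I_t=o(\gamma_t)$. In the Matérn case, surround the points of $X^\star$ by cubes of side $r$. By (6), only $o(t)$ queries fall outside them. Subadditivity and Lemma 3(c),(d) give $\limsup I_t/\gamma_t\le Cr^{2\nu q}$, and $r$ is arbitrary.

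In the SE case, $f$ is analytic. The Łojasiewicz inequality [16, Theorem 6.4] provides an integer $j$ with
$$\operatorname{dist}(x,X^\star)^j\le C\Delta(x)\quad\text{on }X.\tag{7}$$
Consider the subspace of $H_k$ whose derivatives of order below $j$ vanish on $X^\star$. It has finite codimension, and its kernel satisfies $k^0(x,x)\le C\Delta(x)^2$ by Taylor's theorem and (7). Hence $K_t$ is the sum of two positive semidefinite matrices, one of bounded rank and one of trace at most $C\beta_t\gamma_t$. Lemma 4(a) with $m=\lceil\ln t\rceil$ gives $I_t=O((\ln t)^d\ln\ln t)$, which is $o(\gamma_t)$.

By the claim and (1), $|\mu_{i,t-1}-g_i|\le o(1)w_t$ uniformly on $X$. At an interior point, $\lambda=0$, so feasibility means $|\mu_{i,t-1}|\le(\kappa+o(1))w_t$ for all $i\ge1$. This gives (4a) and $g(x_t)\le(1+o(1))w_t(x_t)$. Combining the latter with $u_t(x_t)\ge f^\star$ gives (5a). For feasible $x$, we have $u_t(x)\le u_t(x_t)\le f^\star+2w_t(x_t)$, which gives (4b).

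Apply (4a) to infeasible points and (4b) to feasible ones. By continuity, $(1-\varepsilon_s)w_s\le\tau+2w_s(x_s)$ on all of $X$. For fixed $\epsilon>0$, choose $s\in[(1-\epsilon)t,t]$ with $w_s(x_s)=o(1)$. Since variances and $\gamma_t/t$ are nonincreasing,
$$w_t^2\le(\beta_t/\beta_s)w_s^2\le\frac{1+o(1)}{1-\epsilon}w_s^2.$$
Letting $\epsilon\to0$ proves (5b). ■

## IV. Asymptotic Analysis of NOBO

Inequality (5a) controls the width at a point only at the moment it is queried. Later queries elsewhere could push it far below $\tau$. We rule this out by comparing the information that (5a) forces NOBO to collect with the most that its queries can supply.

### A. Limiting widths and query densities

*Theorem 1:* Under Assumption 1 with a Matérn kernel, $w_t\to\tau$ in $L^1(X)$. For every continuous $\phi$ with compact support in $\Omega$,
$$\frac1{(v_0\beta_t)^p}\sum_{s<t}\phi(x_s)\longrightarrow\int_X\phi\,\tau^{-2p}dx.\tag{8}$$

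*Proof:* Fix $\epsilon\in(0,1)$. Take a cube $A$ with closure in $\Omega$ on which $0<\tau_-\le\tau\le\tau_+$ and $\tau_+^2\le(1+\epsilon)\tau_-^2$. Write $U=U_A$, and let $n_t$ count the queries in $A$ before time $t$. By (5b) and Lemma 3(a), $n_t\to\infty$ and
$$\beta_tU(n_t)\le(1+o(1))\tau_+^2.\tag{9}$$
Let $s_j$ be the time of the $j$th query in $A$. For $j\le n_t$, (9) and the monotonicity of $\beta_t$ give
$$\tau_+^2/\beta_{s_j}\ge\max\{(1-o(1))U(j),\ \tau_+^2/\beta_t\},$$
where $o(1)$ refers to $j\to\infty$. On the other hand, (5a), (2), and Lemma 3(b) give
$$\sum_{j\le n_t}\tau_-^2/\beta_{s_j}\le(1+o(1))\,n_tU(n_t)/q.$$
Set $\Lambda=\limsup\tau_+^2/(\beta_tU(n_t))\in[1,\infty]$. Combine the last two displays, divide by $n_tU(n_t)\to\infty$, and pass to a subsequence attaining $\Lambda$. This yields $\int_0^1\max\{u^{q-1},\Lambda\}du\le(1+\epsilon)/q$, or equivalently
$$\int_0^1(\Lambda-u^{q-1})_+\,du\le\epsilon/q.$$
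Therefore $\Lambda\le1+C\sqrt\epsilon$, with $C$ depending only on $q$. Together with (9), this shows that eventually
$$n_t=(1+O(\sqrt\epsilon))\,|A|\,(v_0\beta_t/\tau_+^2)^p.$$
Lemma 3(a) now gives $|A|^{-1}\int_Aw_t^2\ge(1-O(\sqrt\epsilon))\tau_+^2$.

Any compact subset of $\Omega$ is covered by finitely many disjoint half-open cubes of this kind. Letting $\epsilon\to0$ proves (8) and $\liminf\int_Xw_t^2\ge\int_X\tau^2$. With (5b), the latter implies convergence in $L^1$. ■

The SE space contains no nonzero compactly supported functions, so its analysis must be global. For large $t$, let
$$N_t=\frac{\ln\beta_t}{\ln\ln\beta_t},\qquad L_t=\frac{N_t^d}{d!}.$$
Note that $N_t\ln N_t\sim\ln\beta_t$.

*Theorem 2:* Under Assumption 1 with the SE kernel, $w_t\to\tau$ in $L^1(X)$. For every continuous $\phi$ with compact support in $\Omega$,
$$\frac1{\eta\beta_tL_t}\sum_{s<t}\phi(x_s)\longrightarrow\int_X\phi\,\tau^{-2}d\Pi.\tag{10}$$

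*Proof:* Fix compact sets $A_0,A\subset\Omega$ with $A_0\subset\operatorname{int}A$, and define
$$W_t=\eta^{-1}\sum_{s<t,\ x_s\in A}\tau(x_s)^2,\qquad M_t=\frac{W_t}{\beta_tL_t}.$$

*Step 1: Rough counts.* Let $n(r)$ count the times $s<t$ with $\Delta(x_s)\ge r$. By (2) and (6), $n(r)r^2\le C\beta_t\gamma_{n(r)}$. Lemma 4(d) and summation over dyadic $r$ give, for large $t$,
$$n(r)\le C\frac{\beta_t}{r^2}\ln^{d+1}\frac{\beta_t}{r^2},\qquad\sum_{s<t}\Delta(x_s)^4\le C\beta_t\ln^{d+1}\beta_t.\tag{11}$$

*Step 2: An information inequality.* Let $t_0<t_1$ tend to infinity with $\beta_{t_1}/\beta_{t_0}$ bounded. Apply (2) to the queries in $A$ during $[t_0,t_1)$. By (5b), their posterior covariance matrix has trace at most $(1+o(1))\eta(W_{t_1}-W_{t_0})/\beta_{t_0}$.

Use Lemma 4(a) with $m=\lceil(1+\xi)N_{t_0}\rceil$, for fixed $\xi>0$. Its remainder tends to zero by (11), and $D_m\sim(1+\xi)^dL_{t_0}$. Bounding the middle term of (2) from below by (5a) and letting $\xi\to0$, we obtain
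$$\frac1{L_{t_0}}\sum_{t_0\le s<t_1}\frac{W_{s+1}-W_s}{\beta_s}\le(1+o(1))\ln\Big(1+\frac{W_{t_1}-W_{t_0}}{\beta_{t_0}L_{t_0}}\Big)+o(1).\tag{12}$$
If $\beta_{t_1}\le3\beta_{t_0}$, the fraction $z$ inside the logarithm satisfies $z/3\le(1+o(1))\ln(1+z)+o(1)$, so it is bounded. Since $\beta_{t+1}/\beta_t\to1$, we can sum over blocks on which $\beta_t$ roughly doubles. This shows that $M_t=O(1)$.

*Step 3: A variance inequality.* Fix $\xi\in(0,1)$. There is a polynomial $P$ with
$$(1-\xi)\tau\le GP\le\tau\ \text{ on }A,\qquad|GP|\le C\Delta^2\ \text{ on }X.$$
Indeed, $P_0=\prod_{x^\star\in X^\star}|x-x^\star|^{2j}$ is at most $C\Delta^2$ by (7). Multiply it by a polynomial that approximates $(1-\xi/2)\tau/(GP_0)$ on $A$.

Also choose a polynomial $\zeta:X\to[0,1]$ that is at least $3/4$ on $A_0$ and at most $1/4$ outside $A$. With $l=\lceil\sqrt{N_t}\rceil$, put
$$\chi=GP\sum_{i>l/2}\binom li\zeta^i(1-\zeta)^{l-i}.$$
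The sum lies in $[0,1]$. By Hoeffding's inequality, it is at least $1-e^{-l/8}$ on $A_0$ and at most $e^{-l/8}$ outside $A$.

Let $m=\lfloor(1-\xi)N_t\rfloor$. Apply Lemma 2 to $(e_\alpha)_{|\alpha|\le m}$ with $\theta=\mathbf 1_{A_0}/\tau$ and all coefficients equal to $1/(\beta_tD_m)$. This gives
$$\int_{A_0}\frac{w_t^2}{\tau^2}d\Pi\ge2\int_{A_0}\frac\chi\tau E_m\,d\Pi-\frac{\max_\alpha\|\chi e_\alpha\|_k^2+\eta^{-1}\sum_{s<t}\chi(x_s)^2E_m(x_s)}{\beta_tD_m}.$$
The polynomial $\chi e_\alpha/G$ is uniformly bounded on $X$ and has degree at most $(1-\xi+o(1))N_t$. The norm term is therefore $o(\beta_t)$ by Lemma 4(b). By (11), the queries outside $A$ contribute at most $Ce^{-l/4}\beta_t\ln^{d+1}\beta_t=o(\beta_t)$ to the numerator. By Lemma 4(c), those in $A$ contribute at most $(1+o(1))W_t$. Since $M_t$ is bounded, letting $\xi\to0$ yields
$$\int_{A_0}\frac{w_t^2}{\tau^2}d\Pi\ge2\Pi(A_0)-M_t-o(1).\tag{13}$$
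In particular, (5b) implies
$$\liminf M_t\ge\Pi(A_0).\tag{14}$$

*Step 4: A matching upper bound on $M_t$.* Put $\epsilon=1-\Pi(A_0)$, and take times $t_n$ along which $M_t$ approaches its upper limit. For $b>0$, let $t_n(b)$ be the first time at which $\beta_t>b\beta_{t_n}$. By Helly's selection theorem, a subsequence of the functions $b\mapsto W_{t_n(b)}/(\beta_{t_n}L_{t_n})$ converges pointwise to a nondecreasing function $Y$.

We have $\beta_{t_n(b)}\sim b\beta_{t_n}$ and $L_{t_n(b)}\sim L_{t_n}$. Hence $(1-\epsilon)b\le Y(b)\le Cb$ and $Y(1)\ge\limsup M_t$. At continuity points $b_0<b_1$, (12) becomes
$$\int_{b_0}^{b_1}\frac{dY(b)}b\le\ln\Big(1+\frac{Y(b_1)-Y(b_0)}{b_0}\Big).$$
Write $z(u)=e^{-u}Y(e^u)$ and $b_i=e^{u_i}$. Integration by parts, followed by $1-z(u_0)\le\epsilon$ and $\ln y\le y-1$, gives
$$\begin{aligned}z(u_1)-z(u_0)+\int_{u_0}^{u_1}z\,du&\le\ln\big(1-z(u_0)+e^{u_1-u_0}z(u_1)\big)\\&\le u_1-u_0+\epsilon+z(u_1)-1.\end{aligned}$$
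The term $z(u_1)$ cancels. Let $\psi=z-1+\epsilon$, which is bounded and nonnegative, and let $J(u)=\int_u^1\psi$. Sending $u_1\to1$ shows that, for almost every $u<1$,
$$J(u)\le\psi(u)+\epsilon(1-u),\qquad\text{that is,}\qquad(e^uJ)'\le\epsilon(1-u)e^u.$$
Integration over $(-\infty,0]$ gives $J(0)\le2\epsilon$. By monotonicity of $Y$, we have $\psi\ge e^{-\sqrt\epsilon}Y(1)-1$ on $[0,\sqrt\epsilon]$. Consequently,
$$\limsup M_t\le e^{\sqrt\epsilon}(1+2\sqrt\epsilon).\tag{15}$$

*Step 5: Conclusion.* By (13), (15), and (5b),
$$\limsup\int_{A_0}|1-w_t^2/\tau^2|\,d\Pi=O(\sqrt\epsilon).$$
Let $A_0$ exhaust $\Omega$. Since $w_t$ is bounded and the density of $\Pi$ is bounded below, $w_t\to\tau$ in $L^1(X)$.

Finally, the measures $(\eta\beta_tL_t)^{-1}\sum_{s<t}\tau(x_s)^2\delta_{x_s}$ are locally bounded on $\Omega$. Every vague limit point dominates $\Pi$, by (14) with $A$ shrinking to $A_0$. It has mass at most one by (15). It therefore equals $\Pi$, which proves (10). ■

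### B. The limiting feasible set

We can now answer the question posed in Section I.

*Theorem 3:* Under Assumption 1, with probability at least $1-\delta$,
$$|\mathcal S\setminus\mathcal F_t^u|\to0\quad\text{as }t\to\infty,$$
and there is a set $\mathcal T\subseteq\mathbb N$ of density one such that
$$|\mathcal F_t^u\setminus\mathcal S^+|\to0\quad\text{as }t\to\infty\text{ in }\mathcal T.$$

*Proof:* Theorems 1 and 2 give $w_t\to\tau$ in measure. On $\mathcal S$, we have $\tau=\Delta>g$, so (4a) proves the first claim. Since the averages of $w_t(x_t)^2$ tend to zero, $w_t(x_t)\to0$ along a set $\mathcal T$ of density one. Outside $\mathcal S^+$, we have $\tau=g>\Delta$, so (4b) proves the second claim. ■

*Corollary 1:* Suppose that $|\{g=\Delta\}|=0$. This always holds for the SE kernel, and it holds for all but countably many $\kappa$ in the Matérn case. Then
$$\liminf_{t\to\infty}\varphi_t=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\varphi_t=\frac{|\mathcal S|}{|X|}.\tag{16}$$
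This limit is zero if and only if $\|\nabla f\|_\infty\ge\kappa(f^\star-f)$ throughout $X$.

*Proof:* Theorem 3 gives (16). The last claim follows because $\mathcal S$ is relatively open. The tie sets for different $\kappa$ are disjoint outside $X^\star$, so only countably many have positive volume.

In the SE case, $f$ extends to a bounded analytic function on $\mathbb R^d$. A tie set of positive volume would force $\partial_i\Delta=\pm\kappa\Delta$ identically, for some $i$ and one sign. Boundedness would then give $\Delta\equiv0$, contrary to Assumption 1. ■

In particular, a single suboptimal interior critical point keeps $\varphi_t$ bounded away from zero for large $t$.

Differentiation lowers Matérn smoothness by one, so it is natural to use a rougher kernel for the derivatives, as [4] permits. The constraints then exclude a vanishing fraction of the domain.

*Theorem 4:* Modify Assumption 1 so that $f$ has a Matérn kernel with $\nu>d/2$ and its partial derivatives have one with $0<\nu'<\nu$. Let each $b_{i,t}$ use the information gain of its own kernel. Then $\varphi_t\to1$ with probability at least $1-\delta$.

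*Proof:* Primes denote quantities of the derivative models, with $w_t'=\beta_{1,t}^{1/2}\sigma_{t-1}'$. Inequality (6) still holds. The proof of Lemma 5 therefore gives $I_t'=o(\gamma_t')$, and the errors in the gradient means are $o(1)w_t'$. Since $\nabla f$ is bounded, it suffices to show that $w_t'\to\infty$ in measure.

Fix a compact $A\subset\Omega$, and let $n$ count the queries in a slightly larger compact neighborhood. By (2) and (6), $n\le C\beta_tn^q$, so $n\le C\beta_t^p$. A smooth bump of height one and radius $h=\beta_t^{-1/(2\nu)}$ has squared norm at most $Ch^{-2\nu'}\le C\beta_t$ in the derivative space. Centering it at $x\in A$ and using the first inequality in the proof of Lemma 2 gives
$$\sigma'_{t-1}(x)^{-2}\le C\beta_t+\#\{s<t:|x_s-x|\le h\}.$$
The integral of the right side over $A$ is at most $C\beta_t+Cnh^d\le C\beta_t$. Thus $\int_A(w_t')^{-2}\le C\beta_t/\beta_{1,t}$, which tends to zero by Lemma 3(d). ■

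### C. Exact cumulative regret

A large feasible set is compatible with small regret, because the constraints are effective near a nondegenerate maximizer.

*Theorem 5:* Let Assumption 1 hold with a Matérn kernel and $\nu>\max\{1,d/2\}$. Suppose that every maximizer is interior and has a nonsingular Hessian. Then, with probability at least $1-\delta$,
$$\lim_{T\to\infty}\frac{R_T}{T^{d/(2\nu)}}=\Big(\frac{c_0^2R^2v_0^2|X|^{1-q}}{q\eta}\Big)^{p}\int_X\frac{f^\star-f}{\max\{f^\star-f,\ \|\nabla f\|_\infty/\kappa\}^{2+d/\nu}}\,dx,$$
and the limit is finite and positive.

*Proof:* Since $\nu>1$ and $\partial_if\in H_k$, we have $f\in C^2$. At a small distance $r$ from a maximizer, $\Delta\asymp r^2$ and $\tau\asymp r$. The integrand has order $r^{-d/\nu}$ there, so it is integrable.

By Lemma 3(d), $\beta_T\sim c_0^2R^2v_0|X|^{1-q}T^q/(q\eta)$, and $qp=d/(2\nu)$. It therefore suffices to extend (8) to $\phi=\Delta$, by controlling the queries near $X^\star$ and near $\partial X$.

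Suppose that $n$ queries lie at distance between $r$ and $2r$ from a maximizer. By (5a), (2), and Lemma 3(c),
$$nr^2\le C\beta_T\big(\ln T+(nr^{2\nu})^q\big).$$
Solving for $n$ bounds their total regret by
$$Cnr^2\le C\beta_T\ln T+C\beta_T^p\,r^{d(1-1/\nu)}.$$
Sum over dyadic $r$ between $T^{-1/2}$ and a small fixed $r_0$. Closer queries contribute $O(1)$ in total. The regret incurred within distance $r_0$ of $X^\star$ is thus at most $\big(Cr_0^{d(1-1/\nu)}+o(1)\big)\beta_T^p$.

Next, cover the strip of width $r_0$ along $\partial X$ by $O(r_0^{1-d})$ cubes of side $r_0$. The gap $\Delta$ is bounded below there. By (6), (2), and Lemma 3(c), each cube receives at most $C\beta_T\ln T+C\beta_T^pr_0^d$ queries. The strip therefore contributes at most $(Cr_0+o(1))\beta_T^p$.

Apply (8) to $\Delta$ times a continuous cutoff that equals one outside these regions, and let $r_0\to0$. ■

For comparison, the bound of [4, Theorem 2] has order $T^{1/2+q}$, even with the sharp value of $\gamma_T$. The exponent $d/(2\nu)$ is strictly smaller throughout the range of Theorem 5, and it is below $1/2$ when $\nu>d$.

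*Remark 1:* The proofs of Theorems 1 and 2 also apply to GP-UCB, with $\mathcal F_t^u=X$ and $g=0$. Thus the constraints multiply the limiting query density by $(\Delta/\tau)^{2+d/\nu}$ for Matérn kernels and by $(\Delta/\tau)^2$ for the SE kernel. To first order, they never increase the density on $\Omega$, and they save nothing on $\mathcal S$.

## V. Illustration on a Single Peak

Take the SE kernel and $f=G$, with $\kappa=1$. Assumption 1 holds because $f$ and its partial derivatives are polynomial multiples of $G$. The origin is the only KKT point. Nevertheless,
$$\mathcal S=\Big\{x\in X:\ \|x\|_\infty<\ell^2\big(e^{|x|^2/(2\ell^2)}-1\big)\Big\}.$$
For $d=1$ and $\ell=0.1$, this is approximately $\{0.256<|x|\le1\}$. In the limit, NOBO retains about 74% of the domain as potentially stationary, and this is precisely the 74% with the lowest objective values. The maximizer stays feasible, but along $\mathcal T$ the feasible volume near it vanishes. In every dimension, $|\mathcal S|/|X|\to1$ as $\ell\to0$.

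These asymptotic statements do not conflict with the experiment in [4], which has a short horizon and uses hand-tuned exploration parameters.

## VI. Conclusion

The relaxed feasible set of NOBO is governed by a comparison between the gradient norm and the optimality gap. With a common kernel, its limit depends on neither the kernel nor the noise level. Its volume need not vanish, so it is unreliable as a stopping criterion. The limiting confidence widths also determine where NOBO samples and, for Matérn kernels with nondegenerate maximizers, its regret with the exact constant. We have not obtained rates of convergence, and it remains open whether the second limit in Theorem 3 holds along all iterations.
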